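\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Xs}{\mathcal{X}_\star}
\newcommand{\Ys}{\mathcal{Y}_\star}
\newcommand{\Ok}{O_\kappa}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\fro}{\mathrm{F}}
\newcommand{\Sweep}{\mathtt{Sweep}}
\newcommand{\Fit}{\mathtt{Fit}}
\newcommand{\Cor}{\mathtt{Correct}}
\newcommand{\Agg}{\mathtt{Aggregate}}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

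\title{A Superlinear Sketching Bundle Method for\\ Low Rank Semidefinite Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that a strictly complementary semidefinite program can be solved to accuracy $\epsilon$ with $O(\log\log(1/\epsilon))$ minimum eigenvector computations in total, while storing only a constant number of vectors. The sketching bundle method of Ding and Grimmer is guaranteed to reach this accuracy in $\widetilde O(1/\epsilon^2)$ such computations, and later spectral bundle methods converge linearly by computing a block of eigenvectors at each step. Our method uses the same subgradient oracle, storage and rank one primal update as the former. It does not need unique, nondegenerate or bounded solution sets. The constant in the rate is polynomial in the number of constraints and the conditioning of the problem. A low rank sketch of the primal solution converges at the same rate, and a matching lower bound shows that the dependence on $\epsilon$ is optimal.
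\end{abstract}

\section{Introduction}
We study the semidefinite program
\begin{equation}\label{p}\tag{P}
\underset{X\in\mathbb{S}^n}{\text{maximize}}\quad \ip{-C}{X}\qquad\text{subject to}\quad \cA X=b,\quad X\succeq0,
\end{equation}
with data $C\in\mathbb S^n$, $b\in\RR^m$ and a linear map $\cA:\mathbb S^n\to\RR^m$, together with its dual
\begin{equation}\label{d}\tag{D}
\underset{y\in\RR^m}{\text{minimize}}\quad \ip{-b}{y}\qquad\text{subject to}\quad \cA^*y\preceq C.
\end{equation}
Write $\Xs$ and $\Ys$ for their solution sets. Under strong duality, once $\alpha$ exceeds the trace of a primal solution, $\Ys$ is also the set of minimizers of
\[
F(y)=\ip{-b}{y}-\alpha\min\{\lambda_{\min}(C-\cA^*y),0\}.
\]
One minimum eigenvector of $C-\cA^*y$ gives the value and a subgradient of $F$ at $y$. Throughout, an \emph{iteration} is one such oracle call followed by $O(m+n)$ arithmetic operations, comparisons and square roots. Arithmetic and eigenvectors are exact. The oracle may break ties by any deterministic rule.

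Ding and Grimmer \cite{DG19} minimized $F$ by a two-cut proximal bundle method and built a primal solution from rank one updates, which can be sketched \cite{TYUC,YUTC}. Apart from the sketch, their method stores $O(m+n)$ numbers. Assuming compact solution sets, strong duality and strict complementarity, they obtain
\begin{equation}\label{eq:old}
\|b-\cA X\|^2\le\epsilon,\quad X\succeq0,\quad \lambda_{\min}(C-\cA^*y)\ge-\epsilon,\quad |\ip by-\ip CX|\le\sqrt\epsilon
\end{equation}
within $\widetilde O(1/\epsilon)$ iterations. In \cite{DG23} they removed the logarithm. They also proved eventual linear convergence when every step computes as many eigenvectors as the largest nullity of an optimal slack matrix and solves a small quadratic SDP. Liu et al.\ \cite{LHXGY} recently obtained a local linear rate from quadratic programs over a block of eigenvectors, given a unique primal solution. Linear rates are also known for smooth objectives over the spectrahedron \cite{Garber}, and for the outer loop of a storage-optimal method on a special class of SDPs \cite{WK}. For nonsmooth functions with quadratic growth and a smooth substructure, Davis and Jiang \cite{DJ} need only polylogarithmically many subgradients near the minimizer.

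Known superlinear methods use more information and more memory. Interior point methods \cite{LSZ} factor large matrices. Second-order and $\cV\cU$ bundle methods \cite{Oustry,MS} use Hessians or approximations of them, under regularity conditions, and their superlinear rates count only descent steps. The SuperPolyak method \cite{CD} is superlinear in the total number of subgradients. However, it stores up to $m$ of them and requires the optimal value as well as sharp growth, which $F$ usually lacks.

\paragraph{Our Contributions.}
We show that the oracle and the storage of \cite{DG19} already allow superlinear convergence, with every oracle call counted. We assume that some pair $(X_\star,y_\star)\in\Xs\times\Ys$ satisfies (i)~{\bf strong duality}, $\ip C{X_\star}=\ip b{y_\star}$, and (ii)~{\bf strict complementarity},
\[
\rank(X_\star)+\rank(C-\cA^*y_\star)=n.
\]
Let $P$ be the orthogonal projector onto the range of $X_\star$. Define the orthogonal decomposition $\RR^m=\cV\oplus\cU\oplus\cT$ by
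\[
\cT=\{d:(\cA^*d)P=0\},\qquad \cU\oplus\cT=\{d:P(\cA^*d)P=0\}.
\]
We measure conditioning by an integer $\kappa\ge2$ such that
\begin{equation}\label{eq:kappa}
\begin{gathered}
m,\ \|b\|,\ \|C\|_\op,\ \|\cA\|,\ \tr(X_\star),\ \|y_\star\|\le\kappa,\qquad X_\star+C-\cA^*y_\star\succeq I/\kappa,\\
\|P(\cA^*d)P\|_\op\ge\|d\|/\kappa\ \text{ for } d\in\cV,\qquad \|(\cA^*d)P\|_\op\ge\|d\|/\kappa\ \text{ for } d\in\cU.
\end{gathered}
\end{equation}
Here $\|\cA\|$ is induced by the Frobenius and Euclidean norms. This is not a further assumption: under (i) and (ii), every large enough $\kappa$ satisfies \eqref{eq:kappa}.

\begin{theorem}[Superlinear Primal-Dual Convergence]\label{thm:rates}
Suppose strong duality and strict complementarity hold, and let $\kappa$ satisfy \eqref{eq:kappa}. For any $\epsilon\in(0,1/16)$, Algorithm~\ref{alg} stores $O(m+n)$ numbers and stops after
\[
t\le\kappa^{O(1)}\log\log(1/\epsilon)
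\]
iterations, where both hidden constants are absolute. It returns $y$, and $X$ as a stream of rank one updates, with
\begin{align*}
\text{primal feasibility: }&\quad \|b-\cA X\|\le\epsilon,\quad X\succeq0,\\
\text{dual feasibility: }&\quad \lambda_{\min}(C-\cA^*y)\ge-\epsilon,\\
\text{primal-dual optimality: }&\quad |\ip by-\ip CX|\le\epsilon,\\
\text{distance to the solutions: }&\quad \dist_\fro(X,\Xs)\le\epsilon,\quad \dist(y,\Ys)\le\epsilon.
\end{align*}
\end{theorem}

The method needs no estimate of the rank. A rank bound is used only to size the sketch.

\begin{theorem}[Superlinear Convergence of the Sketch]\label{thm:sketch}
Suppose in addition that $\rank(X_\star)\le r$. With $O(m+nr)$ storage and $\kappa^{O(1)}\log\log(1/\epsilon)$ oracle calls, Algorithm~\ref{alg} with sketching yields the factors of a matrix $\hat X$ of rank at most $r$ such that $\EE\dist_\fro(\hat X,\Xs)\le\epsilon$.
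\end{theorem}

For the same distance, \cite[Theorem 1.2]{DG19} requires $\widetilde O(1/\epsilon^4)$ iterations. Our rate cannot be improved, even for the weaker target \eqref{eq:old}.

\begin{theorem}[Lower Bound]\label{thm:lower}
There is an instance with integer data, $m=2$, $n=4$, compact solution sets, strong duality and strict complementarity, and an eigenvector oracle for it, with the following property. Any method that starts from finitely many fixed rational constants, and uses $\epsilon$ only in comparisons, needs $\Omega(\log\log(1/\epsilon))$ iterations to reach \eqref{eq:old}.
\end{theorem}

These are complexity results. The polynomial in $\kappa$ has high degree, and we make no claim about practical speed or rounding errors. Alternating our iterations with those of \cite{DG19} gives the better of the two guarantees at every $\epsilon$, within a factor of two.

\section{Defining The Replayed Bundle Method}\label{sec:def}
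At a point $z$, the oracle finds a unit minimum eigenvector $v$ of $C-\cA^*z$, and replaces it by $v=0$ if this matrix is positive definite. It returns $v$ and the \emph{cut}
\[
\ell(y)=\ip{-b}y-\alpha v^*(C-\cA^*y)v,\qquad g=\nabla\ell=-b+\alpha\cA(vv^*),
\]
which satisfies $\ell\le F$ and $\ell(z)=F(z)$. The method has no other access to the data.

Near the relative interior of $\Ys$, the function $F$ grows linearly along $\cV$, grows quadratically along $\cU$, and has a flat set of minimizers along $\cT$. This is the $\cV\cU$ picture of \cite{Oustry,MS}. As in \cite{CD}, we read cuts as approximate linear \emph{equations} for a minimizer. Ordinary cuts determine its $\cV$ component.

To find the $\cU$ component, we use the fact behind the classical doubled Newton step for a double root: a tangent to a parabola reaches the height of the vertex halfway to the vertex. We show that suitable aggregated cuts of $F$ have this property up to third order, even on degenerate problems. The resulting bundle of equations is too large to store, so we regenerate it each time it is read.

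Let $\cD=\{\pm e_1,\dots,\pm e_m\}$ and $K=\kappa^{c_0}$, where $c_0$ is a large absolute integer constant. We use four routines.
\begin{itemize}
\item $\Sweep(x,h,M)$ is a list of $2mM^2$ cuts. For each $d\in\cD$, it lists the cuts at $z_0,\dots,z_{M^2-1}$, where
\[
z_0=x+hd,\qquad z_{j+1}=z_j-(h/M)g_j,
\]
and $g_j$ is the slope of the cut at $z_j$.
\item $\Fit(\phi_1,\dots,\phi_N;y,\rho)$, for affine functions $\phi_j$, returns the $x$ part of the solution of
\[
\min_{x\in\RR^m,\ \tau\in\RR}\ \sum_{j}(\phi_j(x)-\tau)^2+\rho\|x-y\|^2.
\]
\item $\Cor_\delta(y)$ returns $\Fit(\Sweep(y,4K\delta,K);y,\delta)$.
\item $\Agg_\delta(x)$ takes the cuts $\ell_j$ of $\Sweep(x,K^5\delta^2,K^6)$, with slopes $g_j$. It returns $\bar\ell=\sum_j\omega_j\ell_j$, where
\begin{equation}\label{eq:weights}
\Big(\delta^{3/2}I+\sum_jg_jg_j^*\Big)w=\sum_jg_j,\qquad
\omega_j=\frac{1-\ip{g_j}w}{\sum_i(1-\ip{g_i}w)}.
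\end{equation}
\end{itemize}
The method begins by moving into the relative interior of $\Ys$. For this it uses an approximation $\widetilde\Pi$, accurate to $K^{-62}$, of the projection $\Pi$ onto $\Ys$. Lemma~\ref{lem:center} computes $\widetilde\Pi$ by the subgradient method.

\begin{algorithm}[ht]
\caption{Replayed Bundle Method}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $\kappa$, $\epsilon$. Set $\alpha=2\kappa$, $K=\kappa^{c_0}$, $\delta=K^{-60}$, $y=0$.
\STATE {\bf repeat} $K$ times: $y\leftarrow\frac1{2m}\sum_{d\in\cD}\widetilde\Pi(y+\kappa^{-2}d)$ \hfill{\it Center}
\WHILE{$K\delta>\epsilon$}
\STATE Let $\mathcal B$ be the list generated as follows. \hfill{\it Never Stored}
\STATE \quad {\bf for} $d\in\cD$, starting from $y^0=y+\delta d$, and {\bf for} $i=0,\dots,K^2-1$:
\STATE \qquad $x^i=\Cor_\delta(y^i)$,\quad $\bar\ell^i=\Agg_\delta(x^i)$,\quad $y^{i+1}=x^i-\nabla\bar\ell^i/K$
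\STATE \qquad list the affine function $z\mapsto\bar\ell^i\big((z+x^i)/2\big)$ \hfill{\it Midpoint Equation}
\STATE $y\leftarrow\Cor_\delta(\Fit(\mathcal B;y,\delta^3))$, and then $\delta\leftarrow\delta^{5/4}$ \hfill{\it Superlinear Step}
\ENDWHILE
\STATE {\bf Output:} $y$ and the primal solution \eqref{eq:primal} of $\Agg_\delta(\Cor_\delta(y))$
\end{algorithmic}
\end{algorithm}

\paragraph{Replaying Instead of Storing.}
Both $\Fit$ and \eqref{eq:weights} are positive definite linear systems of order at most $m+1$. The conjugate gradient method solves such a system exactly with at most $m+1$ matrix-vector products and a constant number of vectors. Apart from a diagonal term, each product is a sum with one term per list entry, and so is the right-hand side. We accumulate each sum while generating the list again from its parameters. Since the oracle is deterministic, the same list appears every time. One more replay forms $\bar\ell$ from $w$.

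The routines are nested to a fixed depth. Hence the method holds a constant number of vectors in $\RR^m$ and one eigenvector, and does $O(m)$ work per oracle call. A call to $\Cor$ or $\Agg$ takes $O(m^2K^{12})$ iterations. A \emph{stage}, meaning one pass of the while loop, therefore takes $O(m^4K^{14})$ iterations, whatever the value of $\delta$.

\paragraph{Recovering a Primal Solution.}
Let $v_1,\dots,v_N$ be the oracle vectors in the last call to $\Agg$. We will show that its weights are positive. The primal output is $X=\alpha\sum_j\omega_jv_jv_j^*$. A final replay produces it as $X=X_N$ through the recursion used in \cite{DG19},
\begin{equation}\label{eq:primal}
X_0=0,\qquad X_j=\theta_j\alpha v_jv_j^*+(1-\theta_j)X_{j-1},\qquad \theta_j=\frac{\omega_j}{\omega_1+\dots+\omega_j}\in(0,1].
\end{equation}

\paragraph{Sketching the Primal Solution.}
Following \cite{TYUC,YUTC,DG19}, take independent standard Gaussian matrices $\Psi\in\RR^{n\times(2r+1)}$ and $\Phi\in\RR^{(4r+3)\times n}$. We apply \eqref{eq:primal} only to $X_j\Psi$ and $\Phi X_j$, at a cost of $O(nr)$ per update. With $Q$ the orthonormal factor in a QR factorization of $X\Psi$, the reconstruction is
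\begin{equation}\label{eq:sketch}
\hat X=Q\,[(\Phi Q)^\dagger\Phi X]_r,
\end{equation}
where $[\cdot]_r$ is a best rank $r$ approximation. It is kept in factored form.

\appendix
\section{Proofs of the Convergence Rates}

\subsection{Auxiliary lemmas}
We write $\Ok(x)$ for a quantity of norm at most $\kappa^cx$, where $c$ is an absolute constant that does not depend on $c_0$. Only finitely many such constants occur. We fix $c_0$ so large that $K^{1/4}$ exceeds every such factor $\kappa^c$ in the proofs.

The components of a vector $d$ are $d_\cV,d_\cU,d_\cT$, and $d_\perp=d_\cU+d_\cT$. For a point $y$, put
\[
\nu(y)=(y-y_\star)_\cV,\qquad u(y)=(y-y_\star)_\cU.
\]
Statements about a trivial subspace or an empty matrix block are vacuous. We often use that every unit vector $w$ has $\ip dw\ge m^{-1/2}$ for some $d\in\cD$.

It is convenient to add a slack coordinate. Let
\[
Z(y)=\diag(C-\cA^*y,0),\qquad E(d)=\diag(-\cA^*d,0),\qquad W_\star=\diag(X_\star,\alpha-\tr X_\star),
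\]
and let $F_\star=\ip{-b}{y_\star}$. The oracle vector $v$ at $z$ lifts to a unit minimum eigenvector $\tilde v$ of $Z(z)$, namely $(v,0)$ if $v\ne0$ and $(0,1)$ otherwise. Since $\ip{W_\star}{Z(y)}=\ip{-b}y-F_\star$, the cut at $z$ satisfies
\begin{equation}\label{eq:cut}
\ell(y)-F_\star=\ip{W_\star-\alpha\tilde v\tilde v^*}{Z(y)},\qquad \ip gd=\ip{W_\star-\alpha\tilde v\tilde v^*}{E(d)}.
\end{equation}
We partition matrices into blocks. Index $1$ refers to the range of $W_\star$, which is $\operatorname{range}(X_\star)\times\RR$, and index $2$ to its orthogonal complement. By \eqref{eq:kappa}, $(W_\star)_{11}\succeq I/\kappa$ and $Z_{22}(y_\star)\succeq I/\kappa$. The map $E_{11}$ vanishes on $\cU\oplus\cT$, and $E_{21}$ vanishes on $\cT$. On $y_\star+\cT$, only the block $Z_{22}$ can be nonzero, and complementary slackness gives
\begin{equation}\label{eq:Ys}
\Ys=\{y\in y_\star+\cT: Z_{22}(y)\succeq0\}.
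\end{equation}

\begin{lemma}[Sketching Error {\cite{TYUC,YUTC}}, as stated in {\cite[Lemma A.1]{DG19}}]\label{lem:sketch}
For any fixed $X$, the matrix \eqref{eq:sketch} satisfies $\EE\|X-\hat X\|_\fro\le3\sqrt2\,\|X-[X]_r\|_\fro$.
\end{lemma}

The next lemma is a form of Sturm's error bound \cite{Sturm}. We prove it to keep track of $\kappa$.

\begin{lemma}[Growth]\label{lem:growth}
Let $\|y\|\le3\kappa$ and $f=F(y)-F_\star$. Then $f\ge0$ and
\[
\|\nu(y)\|+\|u(y)\|^2=\Ok(f),\qquad \dist(y,\Ys)=\Ok(\sqrt f).
\]
\end{lemma}
\begin{proof}
Let $\lambda=\lambda_{\min}(Z(y))\le0$ and $S=Z(y)-\lambda I\succeq0$. Then $f=\ip{W_\star}S$, so $0\le f=\Ok(1)$ and $\|S_{11}\|_\op\le\kappa f$. The slack coordinate is an eigenvector of $S_{11}$ with eigenvalue $-\lambda$, so $|\lambda|\le\kappa f$. Hence $E_{11}(\nu(y))=S_{11}+\lambda I$ has operator norm at most $\kappa f$, and $\|\nu(y)\|\le\kappa^2f$.

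Since $S\succeq0$, we have $\|S_{21}\|_\op^2\le\|S_{11}\|_\op\|S_{22}\|_\op=\Ok(f)$. As $E_{21}(u(y))=S_{21}-E_{21}(\nu(y))$, it follows that $u(y)=\Ok(\sqrt f)$.

The point $y'=y-\nu(y)-u(y)$ lies in $y_\star+\cT$ and has $Z(y')\succeq-\beta I$ for some $0\le\beta=\Ok(\sqrt f)$. By \eqref{eq:Ys}, the point $(y'+\kappa\beta y_\star)/(1+\kappa\beta)$ is in $\Ys$. It is within $\Ok(\sqrt f)$ of $y$.
\end{proof}

\begin{lemma}[Centering]\label{lem:center}
The centering step can be carried out in $K^{O(1)}$ iterations with $O(m+n)$ storage. It ends within $K^{-61}$ of a point $\bar y_0\in\Ys$ with $\|\bar y_0\|\le2\kappa$ and $Z_{22}(\bar y_0)\succeq\kappa^{-6}I$.
\end{lemma}
\begin{proof}
We first construct $\widetilde\Pi(x)$ for $\|x-y_\star\|\le2\kappa$. Note that $\|\Pi x\|\le3\kappa$. Let $\rho^{1/4}=K^{-63}$, and minimize $F+\frac\rho2\|\cdot-x\|^2$ over the ball of radius $3\kappa$ about the origin. This function is $\Ok(1)$-Lipschitz there, so the projected subgradient method finds a $\rho^2$-optimal point $z$ in $\Ok(\rho^{-4})$ iterations. Then
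\[
F(z)-F_\star+\tfrac\rho2\|z-x\|^2\le\tfrac\rho2\|\Pi x-x\|^2+\rho^2 .
\]
Thus $\|z-x\|^2\le\|\Pi x-x\|^2+2\rho$, and Lemma~\ref{lem:growth} gives $z-\Pi z=\Ok(\sqrt\rho)$. By convexity of $\Ys$,
\[
\|\Pi z-\Pi x\|^2\le\|\Pi z-x\|^2-\|\Pi x-x\|^2=\Ok(\sqrt\rho).
\]
So $\widetilde\Pi(x):=z$ has error $\Ok(\rho^{1/4})\le K^{-62}$.

Now let $h=\kappa^{-2}$ and define
\[
G(y)=\frac1{2m}\sum_{d\in\cD}\Pi(y+hd),\qquad \psi(y)=\frac1{4m}\sum_{d\in\cD}\dist^2(y+hd,\Ys).
\]
The map $G$ is nonexpansive, and it is a unit gradient step on the convex, $1$-smooth function $\psi$. By \eqref{eq:Ys}, $y_\star+hd_\cT\in\Ys$ for all $d\in\cD$. Hence $G(y_\star)=y_\star$, and $y_\star$ minimizes $\psi$.

The iterates $G^i(0)$ stay within $\kappa$ of $y_\star$. By induction and nonexpansiveness, the computed iterates are within $iK^{-62}$ of them, and all arguments of $\widetilde\Pi$ are within $2\kappa$ of $y_\star$. Put $\bar y_0=G^K(0)\in\Ys$. The Pythagorean theorem and the standard rate of gradient descent give
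\[
\frac1{4m}\sum_{d\in\cD}\dist^2(\bar y_0+hd_\cT,\Ys)=\psi(\bar y_0)-\psi(y_\star)\le\frac{\kappa^2}{2K}.
\]
Consequently, every unit $w\in\cT$ has
\[
\sup_{y\in\Ys}\ip w{y-\bar y_0}\ge h/\sqrt m-\kappa\sqrt{2m/K}\ge\kappa^{-3}.
\]
So the closed convex set $\Ys$ contains the ball of radius $\kappa^{-3}$ about $\bar y_0$ in $y_\star+\cT$. In particular, it contains $\bar y_0+\kappa^{-4}(\bar y_0-y_\star)$. This means $(1+\kappa^{-4})Z_{22}(\bar y_0)\succeq\kappa^{-4}Z_{22}(y_\star)\succeq\kappa^{-5}I$, which proves the claim.
\end{proof}

Call $\bar y\in y_\star+\cT$ \emph{central} if $\|\bar y-\bar y_0\|\le\kappa^{-8}$. A central point has $Z_{22}(\bar y)\succeq\kappa^{-7}I$ and lies in $\Ys$. Replacing $y_\star$ by $\bar y$ does not change $\nu(\cdot)$ or $u(\cdot)$. Part (b) of the next lemma is the source of the midpoint equations.

\begin{lemma}[Cuts Near a Central Solution]\label{lem:cuts}
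There is $1\le L=\Ok(1)$ with the following property. Let $\bar y$ be central, $0<\eta\le K^{-50}$ and $\|z-\bar y\|\le5\eta$. Let $\ell$ be the cut at $z$, with slope $g$, and let $a=F_\star-\ell(\bar y)$. Then
\begin{enumerate}
\item[(a)] $\|g\|\le L$, $\ \|g_\cU\|\le L\eta$, $\ \|g_\cT\|\le L\eta^2$, and $0\le a\le L\eta^2$;
\item[(b)] $|\ip g{u(z)}-2a|\le L\eta(\|\nu(z)\|+\eta^2)$;
\item[(c)] $\ip g{\nu(z)}+a\ge(\|\nu(z)\|+\|u(z)\|^2)/L-L\eta^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\zeta=z-\bar y$, $\Lambda=Z_{22}(\bar y)$, and $\tilde v=(p,q)$ in block form. The eigenvalue $\lambda=\lambda_{\min}(Z(z))$ is $\Ok(\eta)$. The second block of the eigenvector equation is
\[
E_{21}(\zeta)p+(\Lambda+E_{22}(\zeta)-\lambda I)q=0.
\]
Since $\Lambda\succeq\kappa^{-7}I$, this gives
\begin{equation}\label{eq:q}
q=\Ok(\eta),\qquad E_{21}(\zeta)p=-\Lambda q+\Ok(\eta^2).
\end{equation}
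By \eqref{eq:cut}, we have $a=\alpha q^*\Lambda q$ and
\[
\ip gd=-2\alpha q^*E_{21}(d)p-\alpha q^*E_{22}(d)q\qquad\text{for }d\in\cU\oplus\cT.
\]
Part (a) follows, because $E_{21}$ vanishes on $\cT$ and $\|g\|\le\|b\|+\alpha\|\cA\|$. For (b), take $d=u(z)$, substitute $E_{21}(u(z))=E_{21}(\zeta)-E_{21}(\nu(z))$, and apply \eqref{eq:q}. Finally, (a) and (b) give
\[
F(z)-F_\star=-a+\ip g\zeta=\ip g{\nu(z)}+a+\Ok(\eta\|\nu(z)\|+\eta^3).
\]
Bound the left side from below by Lemma~\ref{lem:growth}. Since $\eta\le K^{-50}$, the term $\Ok(\eta\|\nu(z)\|)$ is at most half of that lower bound. This proves (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
The following four lemmas analyze a sweep, a correction, an aggregation and a stage. In all of them, $\bar y$ is central, $0<\delta\le K^{-60}$, and $L_1=10L\sqrt m$. The bound (iii) below is the telescoping argument familiar from herding \cite{Welling}.

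\begin{lemma}[Sweeps]\label{lem:sweep}
Suppose $0<h\le\eta\le K^{-50}$, $K\le M\le K^6$, $\|x-\bar y\|\le3\eta$ and $\|\nu(x)\|+\eta^2\le h/K$. Let $z_j,g_j,a_j$ belong to the $N=2mM^2$ cuts of $\Sweep(x,h,M)$, with $a_j$ as in Lemma~\ref{lem:cuts}. Then
\begin{enumerate}
\item[(i)] $\|z_j-\bar y\|\le5\eta$, $\ \|\nu(z_j)\|\le2h$, and $\|u(z_j)-u(x)\|\le2h$ for all $j$;
\item[(ii)] $\max_j\ip{g_j}w\ge1/L_1$ and $\sum_j\ip{g_j}w^2\ge M/L_1^2$ for every unit $w\in\cV$;
\item[(iii)] $\sum_j(g_j)_\cV=\Ok(M/K)$;
\item[(iv)] $\frac1N\sum_ja_j\ge\|u(x)\|^2/L-\Ok(h/M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the run from $x+hd$. Put $\sigma=h/M$, $\nu_j=\nu(z_j)$ and $\beta=5L^3h/K\le h$. Note that $\|\nu_0\|\le2h$. As long as $\|z_j-\bar y\|\le5\eta$, Lemma~\ref{lem:cuts} gives
\begin{equation}\label{eq:normal}
\|\nu_{j+1}\|^2\le\|\nu_j\|^2-2\sigma\ip{g_j}{\nu_j}+\sigma^2L^2
\le\|\nu_j\|^2-\frac\sigma L(2\|\nu_j\|-\beta).
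\end{equation}
The second inequality uses $\ip{g_j}{\nu_j}\ge\|\nu_j\|/L-2L\eta^2$ and $\sigma,\eta^2\le h/K$. If $\|\nu_j\|\ge\beta$, it follows that $\|\nu_{j+1}\|\le\|\nu_j\|-\sigma/(2L)$. Otherwise $\|\nu_{j+1}\|\le\beta+\sigma L\le2\beta$. So $\|\nu_{j+1}\|\le2h$ by induction.

In at most $M^2$ steps, the $\cU\oplus\cT$ component moves by at most $M^2\sigma\cdot2L\eta\le h/2$. Thus $\|(z_{j+1}-x)_\perp\|\le3h/2$, and
\[
\|z_{j+1}-\bar y\|^2\le(9\eta/2)^2+(2\eta)^2<(5\eta)^2.
\]
This closes the induction and proves (i). It also shows that $\|\nu_j\|\le2\beta=\Ok(h/K)$ for $J\le j\le M^2$, where $J=\lceil4LM\rceil\le5LM\le M^2$.

For (ii), take a run with $\ip dw\ge m^{-1/2}$. Along it,
\[
\sigma\sum_{j<J}\ip{g_j}w=\ip{\nu_0-\nu_J}w\ge\frac h{\sqrt m}-\Ok(h/K)\ge\frac h{2\sqrt m}.
\]
These $J\ge M$ inner products therefore have mean at least $1/L_1$, which gives both claims.

For (iii), the $\cV$ components of the slopes in one run add up to $(\nu(x)+hd_\cV-\nu_{M^2})/\sigma$. The terms $hd_\cV$ cancel over $d\in\cD$, and the rest is $\Ok(M/K)$.

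For (iv), sum the first inequality in \eqref{eq:normal} over a run. This shows that the mean of $\ip{g_j}{\nu_j}$ is at most $(2+L^2/2)h/M$. Now average Lemma~\ref{lem:cuts}(c), using $\|u(z_j)\|^2\ge\|u(x)\|^2-12\eta h$ and $\eta^3\le\eta h\le h/M$.
\end{proof}

\begin{lemma}[Correction]\label{lem:correct}
If $\|y-\bar y\|\le2\delta$, then $x=\Cor_\delta(y)$ satisfies
\[
\|x-(y-\nu(y))\|\le K^4\delta^{3/2},\qquad \|\nu(x)\|+\delta^2\le K^4\delta^2,\qquad \|x-\bar y\|\le3\delta.
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sweep} applies to $\Sweep(y,4K\delta,K)$ with $\eta=h=4K\delta$. Let $\tilde x=y-\nu(y)$, so that $\tilde x-\bar y\in\cU\oplus\cT$ has norm at most $2\delta$. By Lemma~\ref{lem:cuts}(a),
\[
\tilde c_j:=\ell_j(\tilde x)-F_\star=-a_j+\ip{g_j}{\tilde x-\bar y}=\Ok(K^2\delta^2).
\]
There are $2mK^2$ cuts, so $\|\tilde c\|=\Ok(K^3\delta^2)$. Let $(x,\tau)$ solve the fitting problem, and put
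\[
\Delta=x-\tilde x,\qquad c_j=\ip{g_j}\Delta-(\tau-F_\star),\qquad R^2=\|c\|^2+\delta\|\Delta\|^2.
\]
Comparing $(x,\tau)$ with $(\tilde x,F_\star)$ gives $\|\tilde c+c\|^2+\delta\|\Delta-\nu(y)\|^2\le\|\tilde c\|^2+\delta\|\nu(y)\|^2$. Expanding,
\begin{equation}\label{eq:R}
R^2\le2\|\tilde c\|R+4\delta^2\|\Delta_\cV\|.
\end{equation}
Apply Lemma~\ref{lem:sweep}(ii) in the directions $\pm\Delta_\cV$. We obtain indices $i,j$ with
\[
\frac2{L_1}\|\Delta_\cV\|\le\ip{g_i-g_j}{\Delta_\cV}=c_i-c_j+\Ok(K\delta\|\Delta\|)=\Ok(R),
\]
where the last step uses $K\sqrt\delta\le1$. So \eqref{eq:R} gives $R=\Ok(K^3\delta^2)$. The claims follow from $\|\Delta\|\le R/\sqrt\delta$ and $\nu(x)=\Delta_\cV$.
\end{proof}

\begin{lemma}[Aggregation]\label{lem:agg}
Suppose $\|x-\bar y\|\le3\delta$ and $\|\nu(x)\|+\delta^2\le K^4\delta^2$. Then the weights \eqref{eq:weights} are positive. The cut $\bar\ell=\Agg_\delta(x)$ and its slope $s$ satisfy
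\begin{enumerate}
\item[(a)] $\|s_\cV\|\le\delta^{3/2}$, $\ \|s_\cU\|\le L\delta$, $\ \|s_\cT\|\le L\delta^2$, and $0\le F_\star-\bar\ell(\bar y)\le L\delta^2$;
\item[(b)] $\ip s{u(x)}\ge\|u(x)\|^2/(2L)-\Ok(\delta^2/K)$;
\item[(c)] $\bar\ell\big((\bar y+x)/2\big)=F_\star+\Ok(K^5\delta^3)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sweep} applies with $\eta=\delta$, $h=K^5\delta^2$, $M=K^6$ and $N=2mK^{12}$. By \eqref{eq:weights},
\[
R^2:=\sum_j\ip{g_j}w^2+\delta^{3/2}\|w\|^2=\sum_j\ip{g_j}w.
\]
We have $\delta\|w\|\le\delta^{1/4}R\le K^{-15}R$ and $\|(g_j)_\perp\|\le2L\delta$. Since $2LN\le K^{13}$,
\[
\sum_j|\ip{g_j}{w_\perp}|\le R.
\]
Lemma~\ref{lem:sweep}(ii) now gives
\[
K^3\|w_\cV\|/L_1\le\Big(\sum_j\ip{g_j}{w_\cV}^2\Big)^{1/2}\le2R.
\]
By Lemma~\ref{lem:sweep}(iii), $R^2\le\Ok(K^5)\|w_\cV\|+R=\Ok(K^2)R$. Therefore $R=\Ok(K^2)$, $\|w_\cV\|=\Ok(1/K)$ and $\delta\|w\|=\Ok(K^{-13})$. It follows that $|\ip{g_j}w|\le1/2$ for all $j$, and so $\omega_j\ge1/(3N)$.

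Equation \eqref{eq:weights} says that $s=\delta^{3/2}w/\sum_j(1-\ip{g_j}w)$. The denominator is at least $N/2\ge1$, so $\|s_\cV\|\le\delta^{3/2}$. The other bounds in (a) follow by averaging Lemma~\ref{lem:cuts}(a).

Let $\bar a=\sum_j\omega_ja_j=F_\star-\bar\ell(\bar y)$. Averaging Lemma~\ref{lem:cuts}(b) and using Lemma~\ref{lem:sweep}(i) gives
\begin{equation}\label{eq:euler}
\ip s{u(x)}=2\bar a+\Ok(K^5\delta^3).
\end{equation}
Every $a_j$ is nonnegative, so $\bar a\ge\frac1{3N}\sum_ja_j$. Part (b) follows from Lemma~\ref{lem:sweep}(iv), since $h/M=\delta^2/K$.

For (c), write $\bar\ell((\bar y+x)/2)-F_\star=-\bar a+\frac12\ip s{x-\bar y}$. By (a), the $\cV$ and $\cT$ components contribute at most $K^4\delta^{7/2}+3L\delta^3$ to the inner product. By \eqref{eq:euler}, the $\cU$ component cancels $\bar a$ up to $\Ok(K^5\delta^3)$.
\end{proof}

\begin{lemma}[One Stage]\label{lem:stage}
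Suppose a stage starts with $\|y-\bar y\|\le\delta/K$ and returns $y^+$. Then some $\bar y^+\in\bar y+\cT$ satisfies
\[
\|\bar y^+-\bar y\|\le2\delta,\qquad \|y^+-\bar y^+\|\le\delta^{5/4}/K.
\]
\end{lemma}
\begin{proof}
Consider the run from $y^0=y+\delta d$. Put $u^i=u(x^i)$ and $s^i=\nabla\bar\ell^i$. We claim that $\|y^i-\bar y\|\le2\delta$ for all $i$, so that Lemmas~\ref{lem:correct} and~\ref{lem:agg} apply throughout. This is clear for $i=0$. Suppose it holds up to index $i$. Then $u^0=\delta d_\cU+\Ok(\delta/K)$, and for $k<i$,
\begin{equation}\label{eq:outer}
u^{k+1}=u^k-s^k_\cU/K+\Ok(K^4\delta^{3/2}).
\end{equation}
Squaring and using Lemma~\ref{lem:agg}(a,b) gives $\|u^{k+1}\|^2\le(1-\frac1{LK})\|u^k\|^2+\Ok(\delta^2/K^2)$. Hence
\begin{equation}\label{eq:decay}
\|u^i\|^2\le\Big(1-\frac1{LK}\Big)^i\|u^0\|^2+\Ok(\delta^2/K).
\end{equation}
We now bound the three components of $y^{i+1}-\bar y$. The $\cU$ component has norm at most $\|u^i\|+L\delta/K\le1.1\delta$. The $\cT$ component has norm at most $\delta+\delta/K+K^2(K^4\delta^{3/2}+L\delta^2)\le1.1\delta$. The $\cV$ component has norm at most $K^4\delta^2+\delta^{3/2}\le\delta$. These components are orthogonal, so the claim follows.

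Next we show that the slopes cover every direction in $\cU$. Let $w\in\cU$ be a unit vector, and take a run with $\ip dw\ge m^{-1/2}$. At its last index $J=K^2-1$, \eqref{eq:decay} gives $u^J=\Ok(\delta/\sqrt K)$. Summing \eqref{eq:outer},
\[
\frac1K\sum_{k<J}\ip{s^k}w=\ip{u^0-u^J}w+\Ok(K^6\delta^{3/2})\ge\frac\delta{2\sqrt m}.
\]
So some aggregated slope $s$ of the stage satisfies
\begin{equation}\label{eq:cover}
\ip sw\ge\delta/K^2.
\end{equation}

Let $(\hat y,\tau)$ solve the problem $\Fit(\mathcal B;y,\delta^3)$. By Lemma~\ref{lem:agg}(c), its objective at $(\bar y,F_\star)$ is at most $\Ok(K^{12}\delta^6)+\delta^5/K^2\le\delta^5$. Hence $\|\hat y-y\|\le\delta$, and all residuals at both $(\hat y,\tau)$ and $(\bar y,F_\star)$ are at most $\delta^{5/2}$ in absolute value. Put $\Delta=\hat y-\bar y$, so that $\|\Delta\|\le2\delta$. Subtracting the two residuals, every aggregated slope $s$ satisfies
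\[
\big|\tfrac12\ip s\Delta-(\tau-F_\star)\big|\le2\delta^{5/2}.
\]
Thus any two slopes have $\ip{s-s'}\Delta\le8\delta^{5/2}$. By Lemma~\ref{lem:agg}(a), the $\cV$ and $\cT$ components contribute at most $8\delta^{5/2}$ in absolute value to this inner product. Choose $s$ and $s'$ by \eqref{eq:cover} in the directions $\pm\Delta_\cU$. Then
\[
2\delta\|\Delta_\cU\|/K^2\le16\delta^{5/2},\qquad\text{that is,}\qquad \|\Delta_\cU\|\le8K^2\delta^{3/2}.
\]
Set $\bar y^+=\bar y+\Delta_\cT$, so that $\hat y-\nu(\hat y)=\bar y^++\Delta_\cU$. Lemma~\ref{lem:correct} applied to $\hat y$ gives $\|y^+-\bar y^+\|\le(K^4+8K^2)\delta^{3/2}\le\delta^{5/4}/K$.
\end{proof}

We can now prove the theorem. Let $\delta_k=K^{-60(5/4)^k}$. We claim that after $k$ stages, $y$ is within $\delta_k/K$ of a central point $\bar y_k$. Lemma~\ref{lem:center} gives the case $k=0$, and Lemma~\ref{lem:stage} gives the induction step. The points $\bar y_k$ remain central because they move by at most $2\sum_k\delta_k\le4\delta_0\le\kappa^{-8}$ in total.

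Since $K\delta_k\le\sqrt{\delta_k}$, the loop ends after $O(\log\log(1/\epsilon))$ stages. Lemma~\ref{lem:center} and the counts in Section~\ref{sec:def} then give the storage bound and
\[
t\le K^{O(1)}+O\big(m^4K^{14}\log\log(1/\epsilon)\big)=\kappa^{O(1)}\log\log(1/\epsilon).
\]

Let $\delta\le\epsilon/K$, $y$ and $\bar y$ be the final values. It suffices to show that each error is $\Ok(\delta)$. From $\|y-\bar y\|\le\delta$ we get $\dist(y,\Ys)\le\delta$ and $\lambda_{\min}(C-\cA^*y)\ge-\kappa\delta$. Lemmas~\ref{lem:correct} and~\ref{lem:agg} apply to the last aggregation. Its weights are positive, so $X\succeq0$. By the definition of the cuts,
\[
s=\cA X-b,\qquad \bar\ell(\bar y)=-\ip CX+\ip s{\bar y}.
\]
Lemma~\ref{lem:agg}(a) gives $\cA X-b=\Ok(\delta)$. Since $F_\star=\ip{-b}{\bar y}$, it also gives
\[
\ip by-\ip CX=\ip b{y-\bar y}+\big(\bar\ell(\bar y)-F_\star\big)-\ip s{\bar y}=\Ok(\delta).
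\]

It remains to bound the primal distance. Write $\tilde v_j=(p_j,q_j)$ and $W=\alpha\sum_j\omega_jp_jp_j^*\succeq0$. We identify $(1,1)$ blocks with their extensions by zero. By \eqref{eq:q},
\[
\Big\|W-\alpha\sum_j\omega_j\tilde v_j\tilde v_j^*\Big\|_\fro=\Ok(\delta).
\]
So \eqref{eq:cut} gives $\ip{W_\star-W}{E_{11}(d)}=\ip sd+\Ok(\delta\|d\|)=\Ok(\delta\|d\|)$ for all $d$. Let $H$ be the orthogonal projection of $W_\star-W$ onto the range of $E_{11}$. Then $H=E_{11}(d)$ for some $d\in\cV$ with $\|d\|\le\kappa\|H\|_\fro$. Therefore $\|H\|_\fro^2=\Ok(\delta\|H\|_\fro)$, and $\|H\|_\fro=\Ok(\delta)$.

With $\beta=\kappa\|H\|_\fro$, the matrix
\[
W'=(W+H+\beta W_\star)/(1+\beta)
\]
is positive semidefinite, and $W'-W_\star$ is orthogonal to every $E(d)$. Its leading $n\times n$ submatrix $X'$ in the original coordinates thus satisfies $X'\succeq0$ and $\cA X'=b$. The range of $X'$ lies in that of $X_\star$, so $X'\in\Xs$ by complementary slackness. Finally, $\|W'-W\|_\fro=\Ok(\delta)$, so
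\begin{equation}\label{eq:Xprime}
\|X-X'\|_\fro=\Ok(\delta)\le\epsilon,\qquad \rank(X')\le\rank(X_\star).
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sketch}}
The reduction is that of \cite{DG19}. Run Algorithm~\ref{alg} with accuracy $\epsilon/6$, and take $X'\in\Xs$ from \eqref{eq:Xprime}. It has rank at most $r$, so $\|X-[X]_r\|_\fro\le\|X-X'\|_\fro\le\epsilon/6$. The matrix $X$ does not depend on $\Psi$ or $\Phi$. Hence Lemma~\ref{lem:sketch} gives
\[
\EE\dist_\fro(\hat X,\Xs)\le\EE\|\hat X-X\|_\fro+\|X-X'\|_\fro\le(1+3\sqrt2)\epsilon/6\le\epsilon.
\]
The test matrices, the sketches and the factors of $\hat X$ occupy $O(nr)$ numbers. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
Doubly logarithmic lower bounds are classical for approximating roots of polynomials \cite{Kung,Renegar}. We embed such a root in an SDP whose eigenvectors need only square roots. Let $b=(1,0)$ and
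\[
C-\cA^*y=\diag\left(\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix},\begin{pmatrix}2&y_2\\y_2&y_1\end{pmatrix}\right).
\]
With $\xi=2^{1/3}$, $p=(-\xi,1,0,0)$ and $q=(0,0,-1/\xi,1)$, put
\[
y_\star=(\xi,\xi^2),\qquad X_\star=\frac2{3\xi}pp^*+\frac13qq^*.
\]
The primal constraints are $2X_{12}+X_{44}=-1$ and $X_{22}+2X_{34}=0$, and $X_\star$ satisfies both. The matrix $C-\cA^*y_\star$ is positive semidefinite with kernel spanned by $p$ and $q$. So strong duality and strict complementarity hold. The dual feasible set is bounded, since it forces $y_1^4\le y_2^2\le2y_1$. The set $\Xs$ is compact because $(1/2,1/2)$ is strictly dual feasible.

Let the oracle return an eigenvector supported on one block, with ties broken by a fixed order. A call can then be simulated by $O(1)$ arithmetic operations, comparisons and square roots.

Suppose $(X,y)$ satisfies \eqref{eq:old} with $\epsilon\le1$. Then
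\[
\xi-y_1=\ip{X_\star}{C-\cA^*y}\ge-\epsilon\tr(X_\star),
\]
and
\[
y_1+\sqrt\epsilon\ge\ip CX\ge\ip{y_\star}{\cA X}\ge\xi-\|y_\star\|\sqrt\epsilon.
\]
So $\beta=y_1^3-2$ satisfies $|\beta|=O(\sqrt\epsilon)$.

If $y$ is produced in $t\ge1$ iterations, then $\beta$ is obtained from the fixed rational constants by $k=O(t)$ arithmetic operations and square roots. Both $y_1$ and $\beta$ lie in a number field whose degree is a power of two and at most $2^k$. Since $\xi$ has degree three, $\beta\ne0$.

Let $\mathsf h$ be the absolute logarithmic Weil height. We use the following facts \cite[Section 1.5]{BG}:
\begin{gather*}
\mathsf h(x\pm x')\le\mathsf h(x)+\mathsf h(x')+\log2,\qquad \mathsf h(xx')\le\mathsf h(x)+\mathsf h(x'),\\
\mathsf h(1/x)=\mathsf h(x),\qquad \mathsf h(\sqrt x)=\mathsf h(x)/2,
\end{gather*}
and Liouville's inequality $\log|x|\ge-[\mathbb Q(x):\mathbb Q]\,\mathsf h(x)$ for algebraic $x\ne0$. Each operation at most doubles the largest value of $\mathsf h+\log2$ among the numbers computed so far. Thus $\mathsf h(\beta)=O(2^k)$, and $\log|\beta|\ge-O(4^k)$. Together with $|\beta|=O(\sqrt\epsilon)$, this gives $\log(1/\epsilon)=O(4^k)$. Hence $t=\Omega(\log\log(1/\epsilon))$. \qed

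\end{document}
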